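# Bias estimation in sensor networks with unknown nonlinear responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network in which each sensor takes one noise-free reading of the scalar relative state of each neighbor, through an unknown response curve of its own. The curves are polynomials of degree at most $r$ with nonvanishing slope on the operating range, and their constant terms are the biases. We assume that the states and the remaining coefficients are generic. We show that the biases are uniquely determined on every non-bipartite $\kappa$-connected graph with minimum degree at least $\delta\ge\kappa$ if and only if $\kappa\ge4$ and $2/\kappa+(r+1)/\delta\le1$. No sensor needs to be calibrated or unbiased. On bipartite graphs satisfying the same bounds, exactly $\lfloor n/2\rfloor-1$ arbitrarily biased sensors out of $n$ can be tolerated, and three unbiased sensors suffice if the nonzero biases are generic. For non-bipartite graphs satisfying the bounds we give two distributed estimators. One converges from a fixed initial condition for affine responses with positive gains, and the other converges locally for every $r$.

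## I. Introduction

Networks that operate on relative measurements are sensitive to sensor biases. Shi, De Persis, Tesi and Monshizadeh [1] studied the model $z_{ij}=x_j-x_i+w_i$, where $x_i$ is the state of node $i$ and $w_i$ is its bias. They proved that, on a connected graph, all the biases can be recovered exactly when the graph is not bipartite. For bipartite graphs they gave sparsity conditions. Time-varying biases were later treated in [2].

These results rest on the identity $z_{ij}+z_{ji}=w_i+w_j$. The identity requires a sensor to be perfect apart from its bias, and it is lost as soon as two neighbors have different gains. We therefore ask whether an odd cycle still determines the biases when the whole response curve of every sensor is unknown, that is, when

$$z_{ij}=f_i(x_j-x_i),\qquad w_i=f_i(0),$$

with $f_i$ an unknown monotone polynomial of degree at most $r$.

Unknown gains and offsets are the subject of blind calibration [3], [4], where one observes many snapshots of a common or low-dimensional signal. Here there is a single snapshot and no signal model, which brings the problem closer to rigidity theory. For $r=1$, each sensor sees its neighbors up to an affine map, and Whiteley's count [5] decides whether the states of a given graph are determined up to a common affine map. If the sensors are also known to be unbiased, each node can locate itself among its neighbors, and 2-connectivity suffices by [6, Theorem 4]. Both results concern linear equations and do not cover $r\ge2$.

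For distance measurements, sharp connectivity conditions for rigidity were found by Lovász and Yemini [7] and by Villányi [8]. General polynomial measurements are considered in [9]. Our problem can also be viewed as finding the diagonal of the matrix $(f_i(x_j-x_i))_{i,j}$, which has rank at most $r+1$. By [10], a generic matrix of rank $r+1$ is determined by any observation pattern with sufficiently high connectivity, and connectivity $O(r^3)$ is enough. That theorem does not apply here. Our matrix has a Vandermonde factor, and if the graph is bipartite apart from one edge, then its observation pattern has a cut of only two edges.

*Our contribution.* For generic states and generic non-constant coefficients, we determine exactly the pairs of connectivity $\kappa$ and minimum degree $\delta\ge\kappa$ for which non-bipartiteness guarantees unique biases. They are given by

$$\kappa\ge4,\qquad \frac2\kappa+\frac{r+1}{\delta}\le1. \tag{1}$$

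In particular, $(r+3)$-connectivity suffices. So does 4-connectivity, for every $r$, if each node has at least $2r+2$ neighbors. Uniqueness is global among monotone responses, and it holds even when a single edge destroys bipartiteness. For bipartite graphs satisfying (1), we find sharp counterparts of the sparsity conditions in [1].

The proof borrows from [8] the idea of averaging over a random ordering of the nodes. We apply it to the transcendence degree of a pair of solutions, rather than to the rank of a rigidity matrix.

Section II collects the tools and Section III states the problem. Section IV treats non-bipartite graphs, including the necessity of (1) and the estimators. Bipartite graphs are treated in Section V.

## II. Preliminaries

### A. Notation

We fix an integer $r\ge1$ and write $k=r+1$. An affine map is a real polynomial of degree at most one. The number of nonzero entries of a vector $w$ is $\|w\|_0$, and $\mathbf 1$ is the all-ones vector. The symbol $[\mathcal E]$ equals $1$ if the event $\mathcal E$ occurs and $0$ otherwise.

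### B. Graph-theoretic notions

The graph $G=(V,E)$ is simple, undirected and connected, with $V=\{1,\dots,n\}$. Node $i$ has neighbor set $N_i$ and degree $d_i$. For $P\subseteq V$, let

$$N(P)=\bigcup_{i\in P}N_i,\qquad \partial P=N(P)\cap N(V\setminus P).$$

Thus $\partial P$ consists of the nodes that have neighbors both inside and outside $P$.

For integers $\delta\ge\kappa\ge1$, a *$(\kappa,\delta)$-graph* is a $\kappa$-vertex-connected graph with all degrees at least $\delta$. Since $\delta\ge\kappa$, condition (1) implies

$$\delta\ge k+2. \tag{2}$$

### C. Transcendence degree

We call the *cost* of adjoining some real numbers to a field $F\subseteq\mathbb R$ the transcendence degree over $F$ of the resulting field. Adjoining a polynomial means adjoining its coefficients. Costs add along a tower of fields. Adjoining $m$ numbers costs at most $m$, and at most $m-1$ if they satisfy a nontrivial polynomial equation over $F$.

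### D. Polynomial interpolation

For distinct reals $x_j$, $j\in M$, with $|M|\ge k$, define the $k$-dimensional space

$$C_x(M)=\{(h(x_j))_{j\in M}:\deg h\le r\}.$$

By Lagrange interpolation,

$$C_x(M)^\perp=\{(u_j\,\ell(x_j))_{j\in M}:\deg \ell<|M|-k\},\qquad u_j=\prod_{l\in M\setminus\{j\}}(x_j-x_l)^{-1}. \tag{3}$$

The next lemma is a variant of the known fact that a Reed–Solomon code essentially determines its evaluation points [11].

**Lemma 1.** *Let $|M|=k+2$, and let each of the families $(x_j)_{j\in M}$ and $(y_j)_{j\in M}$ consist of distinct reals. If $C_x(M')=C_y(M')$ for two different $(k+1)$-subsets $M'$ of $M$, then $y_j=\phi(x_j)$ on $M$ for an affine map $\phi$.*

*Proof.* By (3), $C_x(M')^\perp$ is spanned by a vector with no zero entry. After extension by zero, the two subsets give two independent vectors orthogonal to both $C_x(M)$ and $C_y(M)$. These spaces have codimension two, so they are equal. In particular, $y_j=h(x_j)$ on $M$ for some $h$ with $\deg h\le r$.

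Let $v_j$ be the weights in (3) for the points $y_j$. The vectors $(v_j)$ and $(v_jy_j)$ lie in $C_y(M)^\perp=C_x(M)^\perp$. Hence $v_j=u_j\ell_1(x_j)$ and $v_jy_j=u_j\ell_2(x_j)$ for affine maps $\ell_1\ne0$ and $\ell_2$. The polynomial $h\ell_1-\ell_2$ has degree at most $k$ and has $k+2$ roots. Therefore $h\ell_1=\ell_2$, and $\deg h\le1$. ∎

## III. Problem formulation

Node $i$ has a state $x_i\in\mathbb R$ and a response

$$f_i(u)=w_i+a_{i1}u+\dots+a_{ir}u^r,$$

and it measures

$$z_{ij}=f_i(x_j-x_i),\qquad j\in N_i. \tag{4}$$

We call $(x,f)$ a *configuration* and $w$ its bias vector.

**Definition 1.** A configuration is *admissible* if, for every $i$, the derivative $f_i'$ has no zero on the smallest interval containing $0$ and the numbers $x_j-x_i$, $j\in N_i$. It is *generic* if the numbers $x_i$ and $a_{i\ell}$ are algebraically independent over $\mathbb Q$.

Neither property restricts $w$. Admissibility is an open condition, and almost every $(x,a)$ is generic.

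**Definition 2.** A vector $\bar w$ is a *solution* of (4) if it is the bias vector of an admissible configuration $(y,g)$, not necessarily generic, that produces the measurements $z$.

For $\alpha\neq0$, the configuration

$$y=\alpha x+\beta\mathbf 1,\qquad g_i(u)=f_i(u/\alpha) \tag{5}$$

produces the same measurements as $(x,f)$. Thus the origin and the unit of the states cannot be recovered. The biases, however, are unchanged by (5).

*Problem.* Given the measurements of an admissible generic configuration, find conditions on $G$ under which $w$ is the unique solution of (4).

It is convenient to write $p_i(X)=f_i(X-x_i)$ and $q_i(Y)=g_i(Y-y_i)$. The biases are then $w_i=p_i(x_i)$ and $\bar w_i=q_i(y_i)$, and equality of the measurements reads

$$p_i(x_j)=q_i(y_j),\qquad j\in N_i. \tag{6}$$

Given two configurations satisfying (6), we call node $i$ *aligned* if there is an affine map $\phi_i$ with $y_j=\phi_i(x_j)$ for all $j\in N_i$. We call a $(k+1)$-subset $M$ of $N_i$ *exceptional* if $C_x(M)=C_y(M)$.

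**Lemma 2.** *Let two admissible configurations satisfy (6), let the $x_j$ be distinct, and let $d_i\ge k$.*

*(i) The numbers $y_j$, $j\in N_i$, are distinct.*

*(ii) If $i$ is aligned, then $\phi_i$ is invertible and $q_i\circ\phi_i=p_i$.*

*(iii) If $i$ is not aligned, and $\phi$ is an affine map with $\phi(x_l)=y_l$ for some $l\in N_i$, then $q_i\circ\phi\ne p_i$.*

*(iv) If $i$ is not aligned, then every $(k+2)$-subset of $N_i$ contains at most one exceptional set.*

*Proof.* (i) The values $p_i(x_j)$, $j\in N_i$, are distinct by admissibility. The claim follows from (6).

(ii) The map $\phi_i$ is nonconstant by (i). The two polynomials have degree at most $r$ and agree at $d_i\ge k$ points.

(iii) Suppose that $q_i\circ\phi=p_i$. By the chain rule, $q_i'$ has no zero on the convex hull of the points $\phi(x_j)$, $j\in N_i$. It also has no zero on the convex hull of the points $y_j$, $j\in N_i$. Both intervals contain $y_l$, so $q_i$ is injective on their union. Since $q_i(y_j)=p_i(x_j)=q_i(\phi(x_j))$, we get $y_j=\phi(x_j)$ on $N_i$, a contradiction.

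(iv) Otherwise Lemma 1 gives an affine $\phi$ with $y_j=\phi(x_j)$ at $k+2$ neighbors of $i$. Then $q_i\circ\phi=p_i$ by interpolation, contrary to (iii). ∎

We also need the linearization of (4), which in the coordinates $(x,p)$ is

$$\dot p_i(x_j)+p_i'(x_j)\dot x_j=0,\qquad j\in N_i. \tag{7}$$

Here $\dot x\in\mathbb R^n$ and $\deg\dot p_i\le r$. The corresponding variation of the bias is $\dot w_i=\dot p_i(x_i)+p_i'(x_i)\dot x_i$.

**Lemma 3.** *The map from configurations to measurements has constant rank near an admissible generic configuration. If (7) has a solution with $\dot w\ne0$ there, then $w$ is not the unique solution of (4).*

*Proof.* In the coordinates $(x,w,a)$, the entries of the Jacobian are integer polynomials in $(x,a)$. Its rank is therefore maximal at a generic configuration, and hence constant nearby. By the constant rank theorem, every solution of (7) is tangent to a curve of configurations with constant measurements. Near its starting point this curve is admissible. ∎

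## IV. Non-bipartite graphs

### A. Condition for unique biases

**Theorem 1.** *Let $G$ be a $(\kappa,\delta)$-graph, where $\kappa,\delta$ satisfy (1), and let $(x,f)$ be admissible and generic. Then $w$ is the unique solution of (4) if and only if $G$ is not bipartite. In that case, every admissible configuration with the same measurements has the form (5).*

Throughout this subsection, $G$ and $(x,f)$ satisfy the hypotheses of the theorem, and $G$ may be bipartite. Let $(y,g)$ be an admissible configuration with the same measurements.

Let $U$ be the set of nodes that are not aligned. Partition the aligned nodes into *groups* according to the map $\phi_i$, and write $\phi_P$ for the map of group $P$. Two different affine maps agree at one point at most, so

$$|N(P)\cap N(P')|\le1\quad\text{for different groups }P,P'. \tag{8}$$

The theorem will follow from the next statement.

**Proposition 1.** *Either $V$ is a single group, or $G$ is bipartite and its two color classes are groups.*

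We first show that few groups can have a small boundary. Call a group $P$ *thin* if $|\partial P|<\kappa$, and define

$$\Delta=\sum_{P\text{ thin},\ \partial P\ne\emptyset}\Big(2-\frac{2|\partial P|}{\kappa}\Big).$$

**Lemma 4.** *Suppose that the conclusion of Proposition 1 fails. Then there are at most two thin groups. If $P,P'$ are two thin groups, then $|\partial P|+|\partial P'|\ge\kappa+2$. In all cases, $\Delta<2$.*

*Proof.* Let $P$ be thin. By assumption, $P\ne V$. Call an edge crossing if it has exactly one end in $P$.

At a node outside $\partial P$, either all the edges are crossing or none is. Since $G-\partial P$ is connected, the same alternative holds at all these nodes. Moreover, every node has a neighbor outside $\partial P$, because its degree is at least $\kappa$. Under the second alternative, all the nodes would therefore lie on the same side of the partition $(P,V\setminus P)$, which is impossible.

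Hence every edge with an end outside $\partial P$ is crossing. In particular, every node is on a crossing edge, and

$$V\setminus P\subseteq N(P). \tag{9}$$

Now let $P,P'$ be two thin groups. By (8) and (9), at most one node lies outside $P\cup P'$. If there is none, then $\partial P=N(P)\cap N(P')$ has at most one element, so every edge is crossing. Then $(P,P')$ is a bipartition, which we have excluded.

Thus $V\setminus(P\cup P')=\{v\}$ for some $v$. By (9), $v\in N(P)\cap N(P')$, so $v$ belongs to both $\partial P$ and $\partial P'$. Also by (9), every neighbor of $v$ in $P'$ belongs to $\partial P$, and every neighbor of $v$ in $P$ belongs to $\partial P'$. Therefore

$$|\partial P|+|\partial P'|\ge d_v+2\ge\kappa+2.$$

A third thin group would have to be $\{v\}$. But $\partial\{v\}=N_v$ has at least $\kappa$ elements.

If the sum defining $\Delta$ has at most one term, then $\Delta\le2-2/\kappa$. If it has two terms, then $\Delta\le4-2(\kappa+2)/\kappa<2$. ∎

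*Proof of Proposition 1.* Suppose that the conclusion fails. Let $T$ be the set of nodes $j$ such that $N_j$ is not contained in a single group. Then

$$N(U)\subseteq T,\qquad T\cap N(P)=\partial P\quad\text{for every group }P.$$

The vector $y$ is not constant on $T$. If $U\neq\emptyset$, this follows from Lemma 2(i). If $U=\emptyset$, there are at least two groups. By Lemma 4, one of them has $|\partial P|\ge2$, and its map $\phi_P$ is injective.

We will obtain incompatible bounds on the transcendence degree of

$$K=\mathbb Q\big(x_j,y_j\ (j\in T),\ p_i\ (i\in U)\big).$$

*Step 1: a lower bound.* Choose reals $c_1,\dots,c_n,\alpha,\beta$ that are algebraically independent over the field generated by the two configurations. Add $c_i$ to both $p_i$ and $q_i$, and apply the transformation (5) to the second configuration. This preserves (6), admissibility, genericity, the groups, and the sets $U$ and $T$. From now on we use the modified configurations, also in the definition of $K$.

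The $x_j$ and all the coefficients of the $p_i$ are now algebraically independent. Any two different values $y_j,y_l$ are algebraically independent over them, since these values determine $\alpha$ and $\beta$ over the original data. Hence

$$\operatorname{trdeg}_{\mathbb Q}K\ge|T|+k|U|+2. \tag{10}$$

*Step 2: a random tower of fields.* Order $T$ uniformly at random. For $j\in T$, let $U_j$ be the set of $i\in U$ such that $j$ is the $(k+1)$-th element of $N_i$ in this order. By (2), the sets $U_j$ partition $U$.

We build $K$ by going through $T$ in order. At step $j$ we adjoin $x_j$, $y_j$ and the polynomials $p_i$, $i\in U_j$. Write the cost of this step as

$$1+k|U_j|+e_j.$$

By (10), every ordering satisfies

$$\sum_{j\in T}e_j\ge2. \tag{11}$$

Let $F_j$ be the field just before step $j$, and let $F_j'=F_j(p_i:i\in U_j)$. If adjoining $(x_j,y_j)$ to $F_j'$ costs $t$, then $e_j\le t-1$.

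A group $P$ is *ready* at $j\in\partial P$ if at least two elements of $\partial P$ precede $j$. In that case $\phi_P$ has coefficients in $F_j$.

A node $i\in U$ is *ready* at $j\in N_i$ if at least $k$ elements of $N_i$ precede $j$. In that case either $p_i$ has coefficients in $F_j$ or $i\in U_j$. Moreover, $q_i$ has coefficients in $F_j(p_i)$, by interpolation in (6) at $k$ earlier neighbors.

Since the order is uniform,

$$\Pr(P\text{ not ready at }j)\le\frac2{|\partial P|}\le\frac2\kappa+\varepsilon_P,\qquad \Pr(i\text{ not ready at }j)=\frac k{d_i}, \tag{12}$$

where $\varepsilon_P=\max\{0,\,2/|\partial P|-2/\kappa\}$ for groups with $\partial P\ne\emptyset$.

*Step 3: the expected cost.* We claim that

$$\mathbb E\,e_j\le\sum_{P:\ j\in\partial P}\varepsilon_P\qquad\text{for every }j\in T. \tag{13}$$

*Case 1. Node $j$ has neighbors in two different groups $P,P'$.* We have $y_j=\phi_P(x_j)=\phi_{P'}(x_j)$. If one of the groups is ready, then $(x_j,y_j)$ costs at most one over $F_j'$. If both are ready, it costs nothing. Thus

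$$e_j\le1-[P\text{ ready}]-[P'\text{ ready}].$$

By (12), $\mathbb E\,e_j\le-1+4/\kappa+\varepsilon_P+\varepsilon_{P'}$. Since $\kappa\ge4$, this gives (13).

*Case 2. Node $j$ has neighbors in exactly one group $P$.* As $j\in T$, it also has a neighbor $i\in U$. We have $y_j=\phi_P(x_j)$ and $q_i(y_j)=p_i(x_j)$, with $q_i$ nonconstant. If $P$ or $i$ is ready, then $(x_j,y_j)$ costs at most one over $F_j'$.

If both are ready, then $x_j$ is a root of $q_i\circ\phi_P-p_i$. This polynomial has coefficients in $F_j'$ and is nonzero by Lemma 2(iii), so $(x_j,y_j)$ costs nothing. Thus

$$e_j\le1-[P\text{ ready}]-[i\text{ ready}].$$

By (12), $\mathbb E\,e_j\le-1+2/\kappa+k/\delta+\varepsilon_P$. The second inequality in (1) gives (13).

*Case 3. All the neighbors of $j$ are in $U$.* Fix a neighbor $i_0$ of $j$ of largest degree $D$. For each other neighbor $i$, let $\mathcal E_i$ be the event that $i\in U_j$ and that the set $M_i$ of the first $k+1$ elements of $N_i$ is not exceptional.

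We carry out step $j$ in three stages.

1. Adjoin $p_{i_0}$ if $i_0\in U_j$. This costs at most $k$.
2. Adjoin $(x_j,y_j)$. This costs at most $2-[i_0\text{ ready}]$.
3. Adjoin the remaining $p_i$, $i\in U_j$. Each costs at most $k-[\mathcal E_i]$.

To justify the last bound, let $(v_l)_{l\in M_i}$ be the weights in (3) for the points $y_l$, so that they span $C_y(M_i)^\perp$. By (6),

$$\sum_{l\in M_i}v_l\,p_i(x_l)=0.$$

This is a linear equation for the coefficients of $p_i$ over the field reached after the second stage. It is nontrivial when $C_x(M_i)\neq C_y(M_i)$. Adding the costs gives

$$e_j\le1-[i_0\text{ ready}]-\sum_{i\in N_j\setminus\{i_0\}}[\mathcal E_i].$$

The event $i\in U_j$ has probability $1/d_i\ge1/D$. Given this event, $M_i\setminus\{j\}$ is a uniform $k$-subset of $N_i\setminus\{j\}$. By (2), we can sample it by choosing a uniform $(k+1)$-subset of $N_i\setminus\{j\}$ and deleting a uniform element. By Lemma 2(iv), at most one of the $k+1$ possible deletions makes $M_i$ exceptional. Therefore $\Pr(\mathcal E_i)\ge k/((k+1)D)$, and

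$$\mathbb E\,e_j\le\frac kD-\frac{(d_j-1)\,k}{(k+1)D}\le0,$$

because $d_j\ge k+2$. This completes the proof of (13).

*Step 4: the contradiction.* Summing (13) and using Lemma 4, we obtain

$$\mathbb E\sum_{j\in T}e_j\le\sum_{P:\ \partial P\neq\emptyset}|\partial P|\,\varepsilon_P=\Delta<2.$$

This contradicts (11). ∎

*Proof of Theorem 1.* If $G$ is not bipartite, Proposition 1 gives one affine map $\phi$ with $y_j=\phi(x_j)$ for all $j$. By Lemma 2(ii), $\phi$ is invertible and $q_i\circ\phi=p_i$ for all $i$. This is (5), and $\bar w_i=q_i(\phi(x_i))=w_i$. Non-uniqueness for bipartite graphs is shown in Theorem 3(i) below. ∎

**Remark 1.** Monotonicity of the competing responses cannot be dropped. Let $r=2$, and let $G$ be $K_{5,5}$, with color classes $V_+$ and $V_-$, together with an edge $\{u,v\}$ inside $V_+$. Condition (1) holds with $\kappa=\delta=5$.

Let $x^*$ be the other root of $p_u(X)=p_u(x_v)$. Admissibility gives $x^*\ne x_u,x_v$. Let $\psi$ be the affine map that fixes $x_u$ and sends $x_v$ to $x^*$. Set $(y_i,q_i)=(\psi(x_i),p_i)$ on $V_+$ and $(y_i,q_i)=(x_i,p_i\circ\psi^{-1})$ on $V_-$. Then (6) holds. However, $q_v(y_v)=p_v(x^*)\ne w_v$, because the generic parabolas $p_u$ and $p_v$ have different axes.

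### B. Necessity of the condition

Condition (1) cannot be relaxed for any value of $r$. As in the examples of [7], we replace the nodes of a sparse graph by dense blocks.

**Theorem 2.** *Suppose that $\delta\ge\kappa\ge1$ and that (1) fails. Then there is a non-bipartite $(\kappa,\delta)$-graph on which, for every admissible generic configuration, $w$ is not the unique solution of (4).*

*Proof.* By Lemma 3, it suffices to find a solution of (7) with $\dot w\neq0$. A *block* is a complete bipartite graph with sides $A_s,B_s$, each of size $\max\{\delta,3\}$. Given affine maps $\psi_s,\chi_s$, set

$$(\dot x_i,\dot p_i)=\begin{cases}(\psi_s(x_i),\,-p_i'\chi_s),& i\in A_s,\\ (\chi_s(x_i),\,-p_i'\psi_s),& i\in B_s.\end{cases} \tag{14}$$

Then (7) holds on all the edges of the block, and

$$\dot w_i=p_i'(x_i)\,(\psi_s-\chi_s)(x_i),\qquad i\in A_s.$$

Since $p_i'(x_i)\ne0$, we have $\dot w\ne0$ whenever $\psi_s\ne\chi_s$.

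*Case 1. $\kappa\le3$.* Take four blocks. For each pair $s<t$, join $A_s$ to $A_t$ by one edge, choosing the six edges to be disjoint. Deleting at most two nodes leaves every block connected and removes at most two of these edges, so the graph is 3-connected. It contains a cycle of length nine.

An edge between $i\in A_s$ and $j\in A_t$ imposes on (14) the conditions

$$\chi_s(x_j)=\psi_t(x_j),\qquad \chi_t(x_i)=\psi_s(x_i).$$

These are 12 homogeneous linear equations in 16 coefficients, so the solution space has dimension at least four. If $\psi_s=\chi_s$ for all $s$, the equations force all eight maps to coincide. Such solutions form a space of dimension two. Hence some solution has $\dot w\ne0$.

*Case 2. $\kappa\ge4$ and $\eta:=2/\kappa+k/\delta-1>0$.* Choose $L\ge3$ such that $m=L\kappa\delta$ satisfies $\eta m>2$. We first define a graph $H$ with layers indexed by $\ell\in\mathbb Z/L\mathbb Z$. Layer $\ell$ contains *hubs* $s_{\ell,u}$, $1\le u\le\delta$, and *connectors* $c_{\ell,v}$, $1\le v\le\kappa$. Join $s_{\ell,u}$ to $c_{\ell,v}$ when $u\neq v$, and join $s_{\ell,v}$ to $c_{\ell+1,v}$ for $v\le\kappa$. Hubs have degree $\kappa$, connectors have degree $\delta$, and there are $m$ edges.

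The graph $H$ is $\kappa$-connected. To see this, delete at most $\kappa-1$ nodes. A layer that loses at most $\kappa-2$ nodes stays connected, since what remains is a complete bipartite graph minus a matching, with at least two nodes on one side and at least three on the other. Consecutive layers are joined by $\kappa$ disjoint edges, one of which survives.

It remains to consider the case in which one layer loses $\kappa-1$ nodes. The other layers then form a connected graph. Each surviving connector of the damaged layer, and each surviving hub with $u\le\kappa$, has a neighbor in that graph. Each other surviving hub is adjacent to a surviving connector. This proves the connectivity of $H$.

Now replace each hub $s$ by a block, attaching its $\kappa$ edges to distinct nodes of $A_s$. Deleting fewer than $\kappa$ nodes leaves every block connected, and each deleted node removes at most one edge or one connector of $H$. The new graph is therefore a $(\kappa,\delta)$-graph. Finally, choose one block $s_0$ and add an edge inside $B_{s_0}$, which creates a triangle.

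Use (14) with $\chi_s=0$ for all $s$ and with $\psi_{s_0}=0$. For each connector $c$, set $\dot x_c=0$ and leave $\dot p_c$ free. All the equations (7) hold, except possibly the $m$ equations for the measurements taken by the connectors. The number of free coefficients is

$$2\Big(\frac m\kappa-1\Big)+k\,\frac m\delta=m+\eta m-2>m,$$

so there is a nonzero solution.

If some $\psi_s$ is nonzero, then $\dot w\ne0$. Otherwise some nonzero $\dot p_c$ has $\delta$ roots, so $\delta\le r$. In that case take $\dot p_c(X)=\prod_{j\in N_c}(X-x_j)$ and set all the other variations to zero. This solves (7) with $\dot w_c\ne0$. ∎

### C. Distributed bias estimation

As in [1], we let neighbors exchange their estimates. First let $r=1$, and put $\gamma_i=1/a_{i1}$ and $b_i=w_i/a_{i1}$. Then (4) becomes $\gamma_iz_{ij}-b_i=x_j-x_i$. With the residuals $\rho_{ij}=\hat\gamma_iz_{ij}-\hat b_i-\hat x_j+\hat x_i$, node $i$ runs

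$$\dot{\hat x}_i=\sum_{j\in N_i}(\rho_{ji}-\rho_{ij}),\qquad \dot{\hat\gamma}_i=-\sum_{j\in N_i}z_{ij}\rho_{ij},\qquad \dot{\hat b}_i=\sum_{j\in N_i}\rho_{ij}. \tag{15}$$

Each node stores three numbers, and no reference node is needed.

**Proposition 2.** *Under the hypotheses of Theorem 1, let $G$ be non-bipartite, let $r=1$, and let all the gains $a_{i1}$ be positive. Initialize (15) at $(\hat x,\hat\gamma,\hat b)=(0,\mathbf 1,0)$. Then $\hat b_i/\hat\gamma_i$ is defined for all large times and converges exponentially to $w_i$.*

*Proof.* System (15) is the gradient flow of the quadratic form $\frac12\sum\rho_{ij}^2$. It converges exponentially to the orthogonal projection of its initial condition onto the kernel of this form.

The kernel contains the orthogonal vectors $\theta_0=(\mathbf 1,0,0)$ and $\theta_1=(x-\bar x\mathbf 1,\gamma,b)$, where $\bar x$ is the average state. If $\theta$ is in the kernel and $\epsilon\neq0$ is small, then $\theta_1+\epsilon\theta$ describes an admissible configuration with measurements $z$. By Theorem 1, it lies in the span of $\theta_0$ and $\theta_1$. These two vectors therefore span the kernel.

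The limit of (15) is thus $\lambda\theta_1$ with $\lambda=\sum_i\gamma_i/\|\theta_1\|^2>0$. Since $b_i/\gamma_i=w_i$, the claim follows. ∎

For general $r$, let $\rho_{ij}=\hat p_i(\hat x_j)-z_{ij}$, and let node $i$ run

$$\dot{\hat x}_i=-\sum_{j\in N_i}\rho_{ji}\,\hat p_j'(\hat x_i),\qquad \dot{\hat p}_i(X)=-\sum_{j\in N_i}\rho_{ij}\sum_{\ell=0}^r\hat x_j^{\,\ell}X^\ell. \tag{16}$$

**Proposition 3.** *Under the hypotheses of Theorem 1, let $G$ be non-bipartite. If (16) is initialized sufficiently close to $(x,p)$, then $\hat p_i(\hat x_i)$ converges exponentially to $w_i$.*

*Proof.* The system has the form $\dot\theta=-J^\top\rho$, where $J$ is the Jacobian of the measurement map. By Lemma 3, a small neighborhood of $(x,p)$ is mapped onto a manifold through $z$, whose tangent space at $z+\rho$ is the image of $J$. The component of $\rho$ normal to this space is $O(\|\rho\|^2)$, and the nonzero singular values of $J$ are locally bounded away from zero.

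After shrinking the neighborhood, we therefore have $c\|\rho\|\le\|J^\top\rho\|\le C\|\rho\|$ with constants $c,C>0$. As long as the trajectory stays there, $\|\rho(t)\|\le e^{-c^2t}\|\rho(0)\|$, and the trajectory has length at most $C\|\rho(0)\|/c^2$. A trajectory that starts close enough thus stays in the neighborhood and converges exponentially to an admissible configuration with measurements $z$. By Theorem 1, its bias vector is $w$. ∎

## V. Bipartite graphs

For known responses, [1] shows that a bipartite graph tolerates $\lfloor(n-1)/2\rfloor$ biased sensors, and that two unbiased sensors suffice for absolutely heterogeneous biases. Under (1), and with generic biases in place of heterogeneous ones, unknown responses cost at most one more unbiased sensor, whatever the degree $r$. In parts (ii) and (iii) below, the locations of the unbiased sensors are unknown.

**Theorem 3.** *Let $G$ be a bipartite $(\kappa,\delta)$-graph, where $\kappa,\delta$ satisfy (1), and let $(x,f)$ be admissible and generic.*

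*(i) There are solutions $\bar w\ne w$ of (4), and each of them agrees with $w$ at one node at most.*

*(ii) Let $s=\lfloor n/2\rfloor-1$. If $\|w\|_0\le s$, then $w$ is the only solution with at most $s$ nonzero entries. For some $w$, this fails with $s=\lfloor n/2\rfloor$.*

*(iii) Suppose that $w$ has at least three zero entries and that its nonzero entries are algebraically independent over $\mathbb Q(x,a)$. Then $w$ is the only solution with at least three zero entries. For some $w$, this fails with two in place of three.*

*Proof.* Let $V_+,V_-$ be the color classes, and let $(y,g)$ be an admissible configuration with the same measurements. By Proposition 1 and Lemma 2(ii), there are invertible affine maps $\phi_+,\phi_-$, possibly equal, such that

$$y_i=\phi_\pm(x_i),\qquad q_i=p_i\circ\phi_\mp^{-1},\qquad i\in V_\pm. \tag{17}$$

With $\psi=\phi_-^{-1}\circ\phi_+$, this gives $\bar w=w+\sigma(\psi)$, where

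$$\sigma_i(\psi)=p_i(\psi^{\pm1}(x_i))-p_i(x_i),\qquad i\in V_\pm.$$

The vector $\sigma(\psi)$ does not depend on $w$, and its entries lie in $\mathbb Q(x,a,\psi)$. Conversely, for every $\psi$ near the identity, (17) with $\phi_+=\psi$ and $\phi_-=\mathrm{id}$ defines an admissible configuration with the same measurements.

(i) Let $i\in V_\pm$. Admissibility of the two configurations shows that $p_i'$ has no zero on two intervals. Both contain all the $x_j$, $j\in N_i$, one contains $x_i$, and the other contains $\psi^{\pm1}(x_i)$. Hence $p_i$ is injective on their union, and

$$\sigma_i(\psi)=0\iff\psi(x_i)=x_i. \tag{18}$$

An affine map other than the identity has at most one fixed point. This proves both assertions.

(ii) Two vectors with at most $\lfloor n/2\rfloor-1$ nonzero entries each have two common zeros. Uniqueness follows from (i).

For the second assertion, take $\psi\ne\mathrm{id}$ near the identity with $\psi(x_1)=x_1$. Choose a set $S\subseteq V\setminus\{1\}$ of size $\lfloor n/2\rfloor$. Let $w_i=-\sigma_i(\psi)$ on $S$ and $w_i=0$ elsewhere. Then $w+\sigma(\psi)$ is a different solution, with $n-1-\lfloor n/2\rfloor\le\lfloor n/2\rfloor$ nonzero entries.

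(iii) Suppose that a solution $\bar w\neq w$ vanishes at three nodes. At each of them, $w_i=-\sigma_i(\psi)\in\mathbb Q(x,a,\psi)$. By (i), at most one of these three entries of $w$ is zero.

If none is zero, they are three algebraically independent numbers over $\mathbb Q(x,a)$, whereas adjoining $\psi$ costs at most two. If one is zero, then $\psi$ fixes the corresponding state by (18). Adjoining $\psi$ then costs at most one, whereas the other two entries are algebraically independent. Both cases are impossible.

For the second assertion, consider the map $\psi\mapsto(\sigma_1(\psi),\sigma_2(\psi))$. Its derivative at the identity is

$$\chi\mapsto\big(\pm p_1'(x_1)\chi(x_1),\ \pm p_2'(x_2)\chi(x_2)\big),$$

which is invertible on the space of affine maps $\chi$. Choose $w_3=w_4=0$, and choose the other entries algebraically independent over $\mathbb Q(x,a)$, with $w_1,w_2$ small. The inverse function theorem gives a solution with $\bar w_1=\bar w_2=0$, and this solution differs from $w$. ∎

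## VI. Conclusion

For generic states and generic monotone polynomial responses, one snapshot of relative measurements determines all the biases on every non-bipartite graph satisfying (1). No weaker pair of bounds on connectivity and minimum degree gives this guarantee. On bipartite graphs satisfying (1), the remaining ambiguity is a single affine map between the two color classes, and this yields sharp sparsity conditions.

For $r\ge2$, uniqueness is global, but we have proved only local convergence of the estimator. An efficient method that needs no initial guess remains to be found. Another question is the analogue of (1) for vector-valued states.
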